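\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\sing}{\mathrm{sing}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Constrained Pole Placement over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider systems with $m$ inputs, $p$ outputs and $n$ states over the
field with $q$ elements, and fix an arbitrary set $\K$ of admissible
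static output feedback gains. Arbitrary pole placement requires
$n\le\log_q|\K|$.

We show that this counting bound is asymptotically sufficient. If $n$
and $(\log_q|\K|)/(m+p)$ tend to infinity and
$n\le(1-\varepsilon)\log_q|\K|$, then for all but a vanishing fraction
of the systems every monic polynomial of degree $n$ is assigned by a
gain in $\K$. No structure of $\K$ is assumed. In particular, the bound
$n\le mp$ of Brockett and Byrnes is asymptotically sharp over every
finite field as $\min\{m,p\}\to\infty$, whatever the ratio of $m$ to $p$.
\end{abstract}

\section{Introduction}\label{sec:1}

Let $\F=\F_q$ be a finite field. A triple
$(A,B,C)\in\F^{n\times n}\times\F^{n\times m}\times\F^{p\times n}$
describes the linear system
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t).
\]
Closing the loop by $u(t)=Ky(t)$ replaces $A$ with $A+BKC$. Write
$\chi_A=\det(sI-A)$, and let $\M$ be the set of the $q^n$ monic
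polynomials of degree $n$. Given a set $\K\subset\F^{m\times p}$ of
admissible gains, the constrained pole placement problem is to decide
whether the map
\begin{equation}\label{map}
\K\longrightarrow\M,\qquad K\longmapsto\chi_{A+BKC}
\end{equation}
is surjective. The classical problem is the case $\K=\F^{m\times p}$.
Its complex version was settled by Brockett and Byrnes~\cite{BB}:

\begin{theorem}\label{thm:BB}
Over $\mathbb C$, the unconstrained pole placement map of a generic
system is surjective exactly when $n\le mp$.
\end{theorem}

Over the reals, Kimura's condition $n\le m+p-1$~\cite{Ki} was improved
to $n<mp$ by Wang~\cite{Wa}. For algebraically closed fields, related
problems with gains in a linear subspace are solved in~\cite{HRW,KRW},
again essentially by a count of parameters.

Gorla and Rosenthal~\cite{GR} took up Theorem~\ref{thm:BB} for
algebraically closed fields of positive characteristic. They also showed
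that the geometric argument does not descend to finite fields: for
$m=p=2$ and $n=4$, no non-degenerate system over $\F_2$ has a surjective
extended pole placement map on rational points. Exact counts over finite
fields are available for observable pairs~\cite{HJL,Ra} and for matrices
with prescribed columns and characteristic polynomial~\cite{Ra2}. The
latter correspond to state feedback or its dual. We know of no published
result on output feedback which reaches $n$ of order $mp$, with $m$ and
$p$ both large, over a fixed finite field.

Over such a field we replace generic systems by most systems. Unless
stated otherwise, all random objects in this paper are uniform and
independent. Put
\[
\kappa=\prod_{i=1}^n(1-q^{-i})>\tfrac14 .
\]
Recall that $A$ is \emph{cyclic} if $v,Av,\dots,A^{n-1}v$ is a basis for
some vector $v$, which is then called a cyclic vector. Our main result
says that, up to an error term, only the number of admissible gains
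matters.

\begin{theorem}\label{thm:main}
For every $0<\eta\le1/8$ there is a constant $c=c(\eta)$ with the
following property. Let $q$ be a prime power, let $m,p,n,\rho$ be
positive integers with $c\le\rho\le n$, and let
$\K\subset\F_q^{m\times p}$ be any set with
\begin{equation}\label{size}
\log_q|\K|\ \ge\ n+c\Big(\frac n\rho+\rho(m+p)\Big).
\end{equation}
Then a random system $(A,B,C)$ has the following property with
probability at least $1-q^{-\rho/4}$: for every $\phi\in\M$ there are at
least $(\kappa-\eta)q^{-n}|\K|$ gains $K\in\K$ such that $A+BKC$ is
cyclic with characteristic polynomial $\phi$.
\end{theorem}

\begin{corollary}\label{cor:full}
There is an absolute constant $c_1$ such that the following holds for
every $q$. Let $\K=\F_q^{m\times p}$ and $\mu=\min\{m,p\}$. If
$1\le n\le(1-c_1/\sqrt\mu)\,mp$, then \eqref{map} is surjective with
probability at least $1-q^{-\lfloor\sqrt\mu\rfloor/4}$.
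\end{corollary}

\begin{corollary}\label{cor:any}
Fix $\varepsilon>0$. Along any sequence of data $(q,m,p,n,\K)$ with
$n\to\infty$, $(\log_q|\K|)/(m+p)\to\infty$ and
$n\le(1-\varepsilon)\log_q|\K|$, the probability that \eqref{map} is
surjective tends to $1$.
\end{corollary}

\begin{example}
Fix $q$ and let $m=p\to\infty$. By Corollary~\ref{cor:any} and the
counting bound, the largest $n$ for which most systems are arbitrarily
pole assignable is asymptotic to $m^2$ for unconstrained gains, to
$m^2/2$ for symmetric gains, and to $m^2/k$ for decentralized control
with a fixed number $k$ of equal stations. For permutation matrices,
where one may only choose which output is wired to which input, it is
asymptotic to $m\log_qm$.
\end{example}

\begin{remark}
The constant $\kappa$ is optimal: by \eqref{mean} below, an irreducible
$\phi$ is assigned by $\kappa|\K|/(q^n-1)$ gains on average. A term of
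order $\rho(m+p)$ in \eqref{size} is also unavoidable. Indeed, there are
$q^{rm}$ gains which use only the first $r$ outputs, and a system is
unobservable from these outputs with probability at least
$q^{-r}$~\cite{HJL,Ra}. The same holds for inputs. On the other hand,
our constant $c$ is large, we do not claim that the term $n/\rho$ is
optimal, and the proof gives no efficient way of finding a gain.
\end{remark}

For a single prescribed polynomial and unconstrained gains, we locate
the transition within a bounded distance of $n=mp$.

\begin{theorem}\label{thm:window}
Let $\K=\F_q^{m\times p}$, $\mu=\min\{m,p\}\ge10$ and $n\le mp$. Each
$\phi\in\M$ lies outside the image of \eqref{map} with probability at
most $16(q^{n-mp}+5q^{2-\mu})$. If $n=mp$, then \eqref{map} is
surjective with probability at most $8q^{4-\mu}$.
\end{theorem}

Section~\ref{sec:2} translates the problem into Fourier analysis, proves
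Theorem~\ref{thm:window}, and explains what else is needed to reach all
polynomials at once. Theorem~\ref{thm:main} and its corollaries are
proved in Section~\ref{sec:3}.

\section{Connection to Fourier analysis and a proof of
Theorem~\ref{thm:window}}\label{sec:2}

Fix a non-trivial additive character $\psi$ of $\F$. For a complex
function $f$ on $\F^{n\times n}$ put
$\widehat f(Z)=\E_Af(A)\psi(-\tr ZA)$. As in Delsarte's theory of
bilinear forms~\cite{De}, we grade the frequencies $Z$ by their rank.

\begin{lemma}\label{lem:corr}
If $\Delta\in\F^{m\times p}$ has rank $j$, then
\[
\E_{A,B,C}\,f(A+B\Delta C)\overline{f(A)}
=\sum_Z|\widehat f(Z)|^2q^{-j\rank Z}.
\]
\end{lemma}

\begin{proof}
The average over $A$ is $\sum_Z|\widehat f(Z)|^2\psi(\tr\Delta CZB)$.
Averaging over $B$ leaves the condition $\Delta CZ=0$, which a random
$C$ satisfies with probability $q^{-j\rank Z}$.
\end{proof}

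The characteristic polynomial of a random matrix is not uniformly
distributed. Its law is due to Reiner and Gerstenhaber, and its
character sums are studied in~\cite{GoRo}. We correct it by a weight.
Let $w(A)$ be the fraction of the vectors in $\F^n$ which are cyclic for
$A$, and put
\[
f_\phi(A)=q^nw(A)\,\mathbf 1[\chi_A=\phi].
\]
Pairs $(A,v)$ with $\chi_A=\phi$ and $v$ cyclic correspond bijectively
to linear isomorphisms $x:\F^n\to\F[s]/(\phi)$, through $A=x^{-1}sx$ and
$v=x^{-1}(1)$. Hence
\begin{equation}\label{mean}
\E_Af_\phi(A)=\kappa\qquad\text{for every }\phi\in\M .
\end{equation}

\begin{definition}
Let $\lambda$ be a linear functional on the polynomials of degree less
than $n$, extended by $\lambda(s^n)=0$. Its \emph{linear complexity}
$\ell(\lambda)$ is the least degree of a monic polynomial $g$ such that
$\lambda$ vanishes on all multiples of $g$ of degree less than $n$. We
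put $F_\lambda(A)=w(A)\psi(\lambda(\chi_A))$.
\end{definition}

If $\ell(\lambda)\le r$, then $\lambda$ factors through $\F[s]/(g)$ for
a monic $g$ of degree exactly $r$. So there are at most $q^{2r}$ such
functionals. Orthogonality of characters gives
\begin{equation}\label{expand}
f_\phi=\sum_\lambda\psi(-\lambda(\phi))F_\lambda .
\end{equation}

\begin{lemma}\label{lem:support}
If $\rank Z<\ell(\lambda)$, then $\widehat{F_\lambda}(Z)=0$.
\end{lemma}

\begin{proof}
Let $U$ be the column space of $Z$ and $r=\dim U$. Since $\tr ZA$
depends only on $A|_U$, it suffices to show that $F_\lambda$ sums to
zero over the matrices with a given restriction $\alpha:U\to\F^n$.

The sum of $q^nw(A)$ over those with $\chi_A=\phi$ is the number of
injective linear maps $x:\F^n\to\F[s]/(\phi)$ with $x(\alpha u)=s\,x(u)$
for $u\in U$. By M\"obius inversion on the lattice of subspaces
$W\subset\F^n$, this is a linear combination, with coefficients
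independent of $\phi$, of the numbers
\[
\big|\mathrm{Hom}_{\F[s]}\big(M_W,\F[s]/(\phi)\big)\big|,\qquad
M_W=\F[s]^n\big/\langle\,W,\ su-\alpha u\ (u\in U)\,\rangle .
\]
The module $M_W$ is the quotient of the free module
$(\F^n/W)\otimes\F[s]$ by $r$ relations of degree at most one. By the
Smith form, $M_W\cong\F[s]^a\oplus\bigoplus_i\F[s]/(g_i)$, where
$g=\prod g_i$ has degree at most $r$. The number of homomorphisms is
$q^{na}\prod_iq^{\deg\gcd(g_i,\phi)}$, which depends only on $\phi$
modulo $g$. As $\deg g<\ell(\lambda)$, the sum of $\psi(\lambda(\phi))$
over each residue class modulo $g$ in $\M$ vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $W_r=\sum_{\rank Z=r}|\widehat{f_\phi}(Z)|^2$. Then
$\sum_rW_r=\E f_\phi^2\le q^n$. By Lemma~\ref{lem:support}, only the
terms of \eqref{expand} with $\ell(\lambda)\le r$ contribute to $W_r$.
By $w^2\le w$, \eqref{mean} and orthogonality on $\M$, the mean square
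of their sum is at most their number. Thus $W_r\le q^{2r}$.

The random variable $\E_Kf_\phi(A+BKC)$ has mean $\kappa$. By
Lemma~\ref{lem:corr} its variance is
\[
\E_\Delta\sum_{r\ge1}W_r\,q^{-r\rank\Delta}.
\]
The matrix $\Delta=0$ contributes at most $q^{n-mp}$. At most
$q^{2(m+p)}$ matrices have rank $1$ or $2$, and for them the inner sum
is at most $\sum_{r\le n/2}q^r+q^{n/2}\le3q^{n/2}$. They contribute at
most $3q^{2(m+p)-mp/2}\le3q^{-\mu}$. For larger rank the inner sum is at
most $2q^{2-\rank\Delta}$, and
\[
\E_\Delta q^{-\rank\Delta}=q^{-p}\,\E_\Delta|\ker\Delta|
\le q^{-p}+q^{-m}\le2q^{-\mu}.
\]
So the variance is at most $q^{n-mp}+5q^{2-\mu}$, and the first claim
follows from Chebyshev's inequality.

If $n=mp$ and \eqref{map} is surjective, then it is bijective, and
$A+BKC$ is invertible for a fraction $1-1/q$ of the gains. For a random
system this fraction has mean $\kappa\le1-1/q-q^{-2}/2$, and by
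Lemma~\ref{lem:corr} its variance is at most $2q^{-\mu}$. Chebyshev's
inequality gives the second claim.
\end{proof}

One cannot obtain surjectivity by adding these bounds over all $\phi$.
There are three difficulties.
\begin{enumerate}
\item The term $q^{2-\mu}$ is far too large. We will treat the $\lambda$
of small complexity for all $\phi$ together, like the major arcs of the
circle method.
\item The term $q^{n-mp}$ survives the summation only if $n<mp/2$. We
will lower the failure probability by repeated trials, in the manner of
sprinkling in random graph theory~\cite{AKS}.
\item If the trials are to use up a negligible share of $\log_q|\K|$,
then each may change $A$ only by a random matrix of small rank. The
second moment over this change must be small for every $\phi$, with the
rest of the system fixed.
\end{enumerate}
Most of the next section is devoted to the third point.

\section{A proof of Theorem~\ref{thm:main}}\label{sec:3}

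Throughout this section $10^5\le\rho\le n$, and
\[
\tau=14,\qquad d=\lceil 9n/\rho\rceil,\qquad e=(\tau+1)d+1 .
\]
Since $d\le10n/\rho$, we have
\begin{equation}\label{param}
\tau(\tau+1)^2d\le n,\qquad 3\tau e\le 6720\,n/\rho .
\end{equation}
Let $h_\phi$ be the sum of the terms of \eqref{expand} with
$\ell(\lambda)>n/8$. It is invariant under conjugation, it vanishes on
matrices which are not cyclic, and
\begin{equation}\label{sup}
|h_\phi|\le q^n,\qquad |f_\phi-h_\phi|\le q^{n/4}.
\end{equation}

\subsection{Output injection and singular frequencies}

Let $S\in\F^{\tau\times n}$. An output injection replaces $A$ by $A+YS$,
where $Y\in\F^{n\times\tau}$. Fourier expansion in $Y$ gives
\begin{equation}\label{inj}
f(A+YS)=\sum_{\Xi\in\F^{\tau\times n}}f_\Xi(A,S)\,\psi(\tr\Xi Y),\qquad
f_\Xi(A,S)=\E_Yf(A+YS)\psi(-\tr\Xi Y).
\end{equation}
For $\Xi$ with rows $\Xi_a$ and a polynomial vector
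$b=(b_1,\dots,b_\tau)$ we write
\[
\Xi[b]=\sum_a\Xi_a\,b_a(A),\qquad N_j=\bigcap_{i<j}\ker SA^i .
\]

\begin{definition}
The frequency $\Xi$ is \emph{regular} for $(A,S)$ if the $2\tau e$ rows
of the matrices $SA^i$ and $\Xi A^i$, $0\le i<e$, are linearly
independent. Otherwise it is \emph{singular}. We denote by
$f^\reg(A,S)$ and $f^\sing(A,S)$ the sums of $f_\Xi(A,S)$ over the
regular and the singular $\Xi$, respectively.
\end{definition}

Output injection changes the rows of $SA^i$ and $\Xi A^i$ by
combinations of rows of $SA^j$ with $j<i$. So it preserves regularity
and the spaces $N_j$. It follows that $f^\reg(A+YS,S)$ is the part of
the sum \eqref{inj} in which $\Xi$ is regular. If $f$ is invariant under
conjugation, then $f^\reg(gAg^{-1},Sg^{-1})=f^\reg(A,S)$. Note also that
\begin{equation}\label{regular}
\Xi\text{ regular},\quad\deg b<e,\quad\Xi[b]=0\text{ on }N_e
\qquad\Longrightarrow\qquad b=0 .
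\end{equation}

The mean square of $f_\phi$ is at most $q^n$. The second part of the
next lemma shows that, on average over $\phi$, the singular frequencies
account for at most $(n+1)q^{3\tau e}$ of it.

\begin{lemma}\label{lem:sing}
We have
\[
\E_{A,S}\max_\phi\E_Yf_\phi(A+YS)^2\le(n+1)q^n,\qquad
\sum_\phi\E_{A,S}|h_\phi^\sing(A,S)|^2\le(n+1)q^{n+3\tau e}.
\]
\end{lemma}

\begin{proof}
Let $\langle u\rangle_A$ be the span of $u,Au,A^2u,\dots$. For $u\ne0$,
exposing these vectors one at a time shows that
$\Pr_A(\dim\langle u\rangle_A=k)\le q^{k-n}$. Hence
\begin{equation}\label{krylov}
\E_A\sum_{u\in\F^n}q^{-\dim\langle u\rangle_A}\le n+1 .
\end{equation}
For a row vector $z$, we have $z(sI-A)^{-1}u=0$ exactly when $z$
vanishes on $\langle u\rangle_A$.

Let $S_1$ be the first row of $S$. The map
$u\mapsto\chi_{A+uS_1}=\chi_A\,(1-S_1(sI-A)^{-1}u)$ is affine, so its
fibers have at most $k(A,S)=\#\{u:S_1\langle u\rangle_A=0\}$ elements.
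Since $YS$ and $YS+uS_1$ have the same distribution,
\[
\max_\phi\Pr\nolimits_Y(\chi_{A+YS}=\phi)\le q^{-n}\,\E_Yk(A+YS,S).
\]
By \eqref{krylov}, $\E_{A,S}k(A,S)\le n+1$. This proves the first bound.

By Parseval's identity on $\M$, applied to \eqref{expand}, we have
$\sum_\phi|h_\phi^\sing|^2\le\sum_\phi|f_\phi^\sing|^2$. By \eqref{inj}
it is therefore enough to bound
\[
\E_{A,S}\sum_\phi\sum_{\Xi\text{ singular}}|(f_\phi)_\Xi(A,S)|^2 .
\]
Successive exposure shows that the rows of $SA^i$, $i<e$, are dependent
with probability at most $q^{\tau e-n}$. As $\sum_\phi f_\phi^2\le
q^{2n}$, this event contributes at most $q^{n+\tau e}$. Outside it,
every singular $\Xi$ lies in one of the spaces
\[
L_b=\{\Xi:\Xi[b]=0\text{ on }N_e\},\qquad b\ne0,\quad\deg b<e .
\]

Fix $b$. The space $L_b$ is the annihilator of the space of matrices
$Y(u)=[\,b_1(A)u\ \cdots\ b_\tau(A)u\,]$, $u\in N_e$, and these matrices
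are unchanged by output injection. Parseval's identity gives
\begin{align*}
\E_{A,S}\sum_\phi\sum_{\Xi\in L_b}|(f_\phi)_\Xi|^2
&=\E_{A,S}\,\E_{u\in N_e}\sum_\phi f_\phi(A)f_\phi(A+Y(u)S)\\
&\le q^{2n}\Pr(\chi_{A+Y(u)S}=\chi_A).
\end{align*}
For $u\in N_e$ we have $S(sI-A)^{-1}b_a(A)u=b_a(s)S(sI-A)^{-1}u$. So
$S(sI-A)^{-1}Y(u)$ has rank at most one over $\F(s)$, and
\[
\chi_{A+Y(u)S}/\chi_A=\det\big(I-S(sI-A)^{-1}Y(u)\big)
=1-S[b](sI-A)^{-1}u .
\]
This equals $1$ exactly when $S[b]$ vanishes on $\langle u\rangle_A$.
Choose $a$ with $b_a\ne0$. On the cyclic space $\langle u\rangle_A$, the
kernel of $b_a(A)$ has dimension less than $e$. Thus, for any fixed $A$
and $u\in\F^n$, a random $S$ satisfies $S[b]\langle u\rangle_A=0$ with
probability at most $q^{e-\dim\langle u\rangle_A}$. Using
$|N_e|\ge q^{n-\tau e}$ and \eqref{krylov}, we get
\[
\Pr(\chi_{A+Y(u)S}=\chi_A)\le(n+1)q^{\tau e+e-n}.
\]
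Summing over the $q^{\tau e}-1$ vectors $b$ completes the proof.
\end{proof}

\subsection{Regular frequencies}

We need the Brunovsk\'y form in its observer version, which is valid
over every field; see~\cite{Br} and~\cite[Chapter~5]{So}. Applied to the
observable quotient, it reads as follows.

\begin{lemma}\label{lem:brun}
Let $A\in\F^{n\times n}$, let $C$ be a matrix of rank $r$ with $n$
columns, and let $V_0=\bigcap_j\ker CA^j$. There are vectors
$v_1,\dots,v_r$ and positive integers $d_1,\dots,d_r$ such that the
vectors $A^jv_i$, $0\le j<d_i$, form a basis of a complement of $V_0$ in
$\F^n$, and those with $j<d_i-1$ form a basis of a complement of $V_0$
in $\ker C$.
\end{lemma}

We now add $\rho-\tau$ further outputs $T\in\F^{(\rho-\tau)\times n}$.
Fix $\phi$, put $G=h_\phi^\reg$, and define
\[
\Lambda(A,S,T)=\max_\beta\ \E_X\Big|\E_Y\,G(A+XT+YS,S)\,
\overline{\beta(Y)}\Big|^2 ,
\]
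where $X\in\F^{n\times(\rho-\tau)}$ and $\beta$ runs over the functions
on $\F^{n\times\tau}$ with $\E|\beta|^2=1$. By \eqref{sup} and
Parseval's identity,
\begin{equation}\label{Gnorm}
\E_Y|G(A+YS,S)|^2\le q^{2n}\qquad\text{for all }A,S,
\end{equation}
so that always $\Lambda\le q^{2n}$. The following estimate is the core
of the proof. The idea is to bring $(A+XT,S)$ into a normal form by a
change of basis $g$. The conditions on $g$ are linear, except for
invertibility. As in the large sieve, positivity allows us to drop this
last condition.

\begin{proposition}\label{prop:reg}
For every $\phi\in\M$ we have $\E_{A,S,T}\,\Lambda(A,S,T)\le2q^{-6n}$.
\end{proposition}

\begin{proof}
Let $U=\ker S\cap\ker T$. The probability that, for some $u$, the
vectors $u,Au,\dots,A^{d-1}u$ are independent and lie in $U$ is at most
$q^{n-\rho d}\le q^{-8n}$. This event contributes at most $q^{-6n}$. We
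fix $(A,S,T)$ outside it and show that $\Lambda\le q^{-6n}$.

Apply Lemma~\ref{lem:brun} to $A$ and the matrix with row blocks $S,T$,
obtaining $r$, $V_0$, $v_i$ and $d_i$. We may assume that
$\Lambda\ne0$. Then some frequency is regular, so $S$ has rank $\tau$.
Also some matrix $A+XT+YS$ is cyclic. It agrees with $A$ on the
invariant subspace $V_0$, so $A|_{V_0}$ is cyclic. By the choice of
$(A,S,T)$,
\begin{equation}\label{short}
\dim V_0<d,\qquad d_i\le d\quad(1\le i\le r).
\end{equation}

\medskip\noindent\emph{Step 1: normal forms.}
Call $(A',S')$ and $(A_\circ,S_\circ)$ equivalent if
$gA'g^{-1}=A_\circ+Y_0S_\circ$ and $S'=S_\circ g$ for some $Y_0$ and some
invertible $g$. Consider a class on which $G$ is not identically zero.
It has a representative $(A_\circ,S_\circ)$ with $A_\circ$ cyclic, and
the rows of $S_\circ A_\circ^i$, $i<e$, are independent. Apply
Lemma~\ref{lem:brun} to this pair. Matrices which agree on
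$\ker S_\circ$ differ by an output injection. Hence the class is
determined by the $\tau$ chain lengths, the characteristic polynomial of
the cyclic unobservable part, and the values of $S_\circ$ on the last
vectors of the chains. So there are at most $2^nq^nq^{\tau^2}\le q^{3n}$
such classes.

Fix one class and its representative. In the rest of the proof, $N_j$,
$\Xi[b]$ and regularity refer to $(A_\circ,S_\circ)$. Write
\[
G(A_\circ+YS_\circ,S_\circ)=\sum_{\Xi\text{ regular}}\alpha(\Xi)\psi(\tr\Xi Y),
\qquad\sum_\Xi|\alpha(\Xi)|^2\le q^{2n}.
\]
Let $\G$ be the affine space of triples $(g,\tilde X,Y_0)$, with
$g\in\F^{n\times n}$ not necessarily invertible, such that
\[
S_\circ g=S,\qquad gA+\tilde XT=A_\circ g+Y_0S .
\]
Each $X$ for which $(A+XT,S)$ lies in our class gives a point
$(g,gX,Y_0)\in\G$ with $g$ invertible, and
\[
G(A+XT+YS,S)=\sum_{\Xi\text{ regular}}\alpha(\Xi)\,\psi\big(\tr\Xi(Y_0+gY)\big).
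\]
Distinct $X$ give distinct points. For any $\beta$, the class therefore
contributes at most
\begin{equation}\label{enlarged}
q^{-n(\rho-\tau)}\sum_{(g,\tilde X,Y_0)\in\G}
\Big|q^{-n\tau}\sum_Y\sum_{\Xi\text{ regular}}
\alpha(\Xi)\overline{\beta(Y)}\,\psi\big(\tr\Xi(Y_0+gY)\big)\Big|^2
\end{equation}
to the average over $X$.

\medskip\noindent\emph{Step 2: the size of $\G$.}
If $\G$ is not empty, it is a translate of the vector space $\G_0$ of
triples $(\gamma,\tilde X,Y_0)$ with
\[
S_\circ\gamma=0,\qquad\gamma A-A_\circ\gamma=Y_0S-\tilde XT .
\]
Such a $\gamma$ satisfies $\gamma A=A_\circ\gamma$ on $U$. It is
therefore determined by the image of a cyclic vector of $A|_{V_0}$ and
by the vectors $x_i=\gamma v_i$, since $\gamma A^jv_i=A_\circ^jx_i$ for
$j<d_i$. Moreover $x_i$ lies in $N_{d_i}$, which has dimension
$n-\tau d_i$. Given $\gamma$, there are $q^{n(\rho-r)}$ pairs
$(\tilde X,Y_0)$. As $\sum d_i>n-d$ and $\tau d\le n$,
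\begin{equation}\label{Gsize}
|\G|\le q^{\,n+nr-\tau(n-d)+n(\rho-r)}\le q^{\,n(\rho-\tau)+2n}.
\end{equation}

\medskip\noindent\emph{Step 3: a polynomial matrix.}
A pair $(Y,\Xi)$ defines the linear functional
$\Phi_{Y,\Xi}=\tr\Xi(Y_0+\gamma Y)$ on $\G_0$. We evaluate it on some
explicit elements.

Extend a complement of $U$ in $\ker T$ to a complement of $\ker S$ in
$\F^n$. This gives a matrix $L\in\F^{n\times\tau}$, with columns $z_a$,
such that $SL=I$ and $\ker T\subset U+\operatorname{im}L$. For arbitrary
$x_1,\dots,x_r\in N_d$, define $\gamma$ by $\gamma|_{V_0}=0$ and
$\gamma A^jv_i=A_\circ^jx_i$ for $j<d_i$. Put
$Y_0=(\gamma A-A_\circ\gamma)L$. Then $S_\circ\gamma=0$ by
\eqref{short}, and $\gamma A-A_\circ\gamma-Y_0S$ vanishes on
$U+\operatorname{im}L$, hence on $\ker T$. So
$(\gamma,\tilde X,Y_0)\in\G_0$ for some $\tilde X$.

Every $v\in\F^n$ can be written uniquely, modulo $V_0$, as
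$\sum_i[v]_i(A)v_i$ with polynomials $[v]_i$ of degree less than $d_i$.
Let $y_a$ be the columns of $Y$, and let $P=P(Y)$ be the $r\times\tau$
polynomial matrix with entries
\[
P_{ia}=[Az_a+y_a]_i-s\,[z_a]_i .
\]
The $a$-th column of $Y_0+\gamma Y$ is $\sum_iP_{ia}(A_\circ)x_i$.
Denoting the rows of $P$ by $P_i$, we find on the element just
constructed
\begin{equation}\label{Phi}
\Phi_{Y,\Xi}=\sum_i\Xi[P_i]\,x_i .
\end{equation}
Each entry of $P$ has degree at most $d$ and takes at most $q^d$ values
as $Y$ varies. The matrix $P$ determines the columns of $Y$ modulo
$V_0$.

Finally, $P$ has rank $\tau$ over $\F(s)$. Indeed, the coefficient of
$s^{d_i}$ in $P_{ia}$ is minus the coordinate of $z_a$ on
$A^{d_i-1}v_i$. These coefficients form a matrix of rank $\tau$, because
$SL=I$ makes the $z_a$ independent modulo $U$.

\medskip\noindent\emph{Step 4: at most $q^n$ pairs $(Y,\Xi)$ with $\Xi$
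regular define the same functional.}
Fix $(Y,\Xi)$, suppose that $\Phi_{Y',\Xi'}=\Phi_{Y,\Xi}$ with $\Xi'$
regular, and put $P'=P(Y')$. By \eqref{Phi},
\begin{equation}\label{equal}
\Xi'[P'_i]=\Xi[P_i]\quad\text{on }N_d\qquad(1\le i\le r).
\end{equation}
We will use that a polynomial in $A_\circ$ of degree at most $k$ maps
$N_{d+k}$ into $N_d$.

Let $I$ index $\tau$ independent rows of $P$, with determinant $\delta$.
For each $i\notin I$, Cramer's rule gives a relation
$\delta P_i=\sum_{l\in I}a_lP_l$ in which $\delta$ and the $a_l$ have
degree at most $\tau d$. By \eqref{equal}, the vector
$b=\delta P'_i-\sum_{l\in I}a_lP'_l$ satisfies $\Xi'[b]=0$ on
$N_{(\tau+1)d}\supset N_e$. Its degree is less than $e$, so $b=0$ by
\eqref{regular}. Thus $P'$ is determined by its rows in $I$. This leaves
at most $q^{\tau^2d}$ possibilities for $P'$, and at most
$q^{\tau^2d+\tau d}$ for $Y'$.

Now fix $Y'$, and let $\Theta$ be the difference of two solutions $\Xi'$
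of \eqref{equal}. Then $\Theta[P'_i]=0$ on $N_d$ for all $i$. Choose
$\tau$ independent rows of $P'$, with determinant $\delta'$, and
multiply by the adjugate matrix. We obtain
$\Theta_a\delta'(A_\circ)=0$ on $N_{\tau d}$ for every $a$. The space
$N_{\tau d}$ has codimension $\tau^2d$, and
$\dim\ker\delta'(A_\circ)\le\tau d$ because $A_\circ$ is cyclic. So each
of the $\tau$ rows of $\Theta$ vanishes on a fixed subspace of
codimension at most $\tau^2d+\tau d$.

Altogether there are at most
$q^{(\tau+1)(\tau^2d+\tau d)}=q^{\tau(\tau+1)^2d}$ pairs $(Y',\Xi')$. By
\eqref{param} this is at most $q^n$.

\medskip\noindent\emph{Step 5: conclusion.}
Group the terms of the inner sum in \eqref{enlarged} according to
$\Phi_{Y,\Xi}$. Different groups are orthogonal as functions on $\G$.
Within a group we apply the Cauchy--Schwarz inequality and Step~4. By
\eqref{Gsize}, the expression \eqref{enlarged} is at most
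\[
q^{2n}\cdot q^{-2n\tau}\cdot q^n\sum_\Xi|\alpha(\Xi)|^2\sum_Y|\beta(Y)|^2
\ \le\ q^{(5-\tau)n}.
\]
Summing over the classes gives $\Lambda\le q^{(8-\tau)n}=q^{-6n}$.
\end{proof}

\subsection{Gains from a rank metric code}

\begin{definition}
A non-empty set $\Cc\subset\F^{m\times p}$ is called a \emph{code} if
$\rank(K-K')\ge\rho$ for all distinct $K,K'\in\Cc$. For a code $\Cc$ and
a matrix $J\in\F^{\tau\times p}$ of rank $\tau$, put
\begin{align*}
D_\Cc(A,B,C)&=\max_\phi\big|\E_{K\in\Cc}(f_\phi-h_\phi)(A+BKC)-\kappa\big|,\\
Q_{\Cc,J}(A,B,C)&=\max_\phi\ \E_Y\big|\E_{K\in\Cc}\,h_\phi(A+BKC+YJC)\big|^2 .
\end{align*}
\end{definition}

The point of the next proposition is that the maximum over $\phi$ is
taken before the average over the system.

\begin{proposition}\label{prop:code}
For a random system,
\[
\E D_\Cc\le3q^{2-\rho/2}+q^{n/4}|\Cc|^{-1/2},\qquad
\E Q_{\Cc,J}\le\frac{10(n+1)q^{n+3\tau e}}{|\Cc|}+4q^{-n}.
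\]
\end{proposition}

\begin{proof}
Expand the square and separate the pairs $K=K'$. For $\lambda\ne0$,
Lemmas~\ref{lem:corr} and~\ref{lem:support} give
\[
\E\big|\E_{K\in\Cc}F_\lambda(A+BKC)\big|^2\le|\Cc|^{-1}+q^{-\rho\ell(\lambda)} .
\]
For $F_0-\kappa$ the same bound holds with $1$ in place of
$\ell(\lambda)$. Take square roots and sum over $\ell(\lambda)\le n/8$.
Since $q^{-\rho/2}+\sum_{r\ge1}q^{2r-\rho r/2}\le3q^{2-\rho/2}$, the
first claim follows.

For the second claim put $S=JC$. Then
$Q_{\Cc,J}\le2Q^\sing+2Q^\reg$, where $Q^\sing$ and $Q^\reg$ are defined
with $h_\phi^\sing(\cdot,S)$ and $h_\phi^\reg(\cdot,S)$ in place of
$h_\phi$. In both we expand the square as an average over pairs
$(K,K')$. By Lemma~\ref{lem:sing}, the pairs $K=K'$ contribute at most
$(n+1)q^{n+3\tau e}/|\Cc|$ to $\E Q^\sing$. By Parseval's identity,
\eqref{sup} and Lemma~\ref{lem:sing}, they contribute at most
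$(2(n+1)q^n+2q^{n/2})/|\Cc|$ to $\E Q^\reg$. For the other pairs we
replace the maximum over $\phi$ by a sum. In $Q^\sing$ this is done
before expanding the square, and in $Q^\reg$ after taking absolute
values of the terms.

Fix $\phi$ and $K\ne K'$. Choose $\rho-\tau$ rows of $K-K'$ which are
independent modulo the row space of $J$. Let $T$ consist of the
corresponding rows of $(K-K')C$, and $X$ of the corresponding columns of
$B$. Write
\[
A+BK'C=A',\qquad A+BKC=A''+XT .
\]
The matrix $A'$ is uniform and independent of $(B,C)$, while $A''-A'$
depends only on $C$ and the other columns of $B$. Hence $(A',S,T)$ and
$(A'',S,T)$ are both uniform, and $X$ is independent of $(A',A'',C)$.

For $G=h_\phi^\reg$, Proposition~\ref{prop:reg} and \eqref{Gnorm} give
\[
\E\Big|\E_Y\,G(A''+XT+YS,S)\,\overline{G(A'+YS,S)}\Big|^2
\le q^{2n}\,\E\Lambda\le2q^{-4n}.
\]
So the pairs $K\ne K'$ contribute at most $\sqrt2\,q^{-n}$ to
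$\E Q^\reg$.

For $H=h_\phi^\sing$, the shift $YS$ is absorbed into $A$, and we must
bound $\E\,H(A''+XT,S)\overline{H(A',S)}$. Put
$\Pi H(A,S,T)=\E_XH(A+XT,S)$. Adding $X_1T$ to both $A'$ and $A''$, with
$X_1$ random, does not change their joint distribution with $X$ and $C$.
Therefore
\[
\big|\E\,H(A''+XT,S)\overline{H(A',S)}\big|
=\big|\E\,\Pi H(A'',S,T)\overline{\Pi H(A',S,T)}\big|
\le2\,\E|\Pi h_\phi|^2+2\,\E|\Pi G|^2 .
\]
By Lemma~\ref{lem:corr} with $\Delta=I_{\rho-\tau}$ and by
Lemma~\ref{lem:support},
$\E|\Pi h_\phi|^2\le q^{2n-(\rho-\tau)n/8}\le q^{-6n}$. Taking
$\beta(Y)$ proportional to $\Pi G(A+YS,S,T)$ in the definition of
$\Lambda$ shows that $\E|\Pi G|^2\le\E\Lambda\le2q^{-6n}$. So the pairs
$K\ne K'$ contribute at most $6q^{-5n}$ to $\E Q^\sing$. Adding the four
contributions proves the claim.
\end{proof}

\subsection{Arbitrary sets of gains}

It remains to find many almost independent trials inside a set which has
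no structure. We do this by splitting the set repeatedly with random
linear maps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c\ge\max\{10^5,24/\eta\}$ and put
\[
\theta=q^{-12n/(\eta\rho)}\ge q^{-n/2},\qquad
M=(n+1)q^{n+3\tau e+\rho}/\theta,\qquad
\nu=q^{\rho(m+p)+\rho\tau p}.
\]
We have $\log_q(n+1)\le2\sqrt n\le n/\rho+\rho$. So by \eqref{size} and
\eqref{param}, $|\K|\ge q^\rho\nu M$ if $c$ is large enough in terms of
$\eta$.

\medskip\noindent\emph{Step 1: choice of the trials.}
Fewer than $q^{\rho(m+p)}$ matrices have rank less than $\rho$. Greedy
coloring therefore partitions $\K$ into at most $q^{\rho(m+p)}$ codes.
Choose $R_1,\dots,R_\rho\in\F^{\tau\times m}$ at random. For
$0\le i\le\rho$, put $K$ and $K'$ into the same \emph{cell of level $i$}
if they lie in the same code and $R_jK=R_jK'$ for all $j\le i$. Each
level has at most $\nu$ cells, and each cell is a code.

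Choose $K_0\in\K$ at random. For $i=1,\dots,\rho$, choose $K_i$ at
random in the cell of level $i-1$ which contains $K_0$. Let $\Cc_i$ be
the cell of level $i$ which contains $K_i$, and put $J_i=R_i(K_i-K_0)$.
Denote all these choices by $\omega$. Given the $R_j$, each $K_i$ is
uniform on $\K$. Hence, for every system and every $\phi$,
\begin{equation}\label{average}
\E_{K\in\K}f_\phi(A+BKC)=\E_\omega\,\sigma_\phi,\qquad\text{where }
\sigma_\phi=\frac1\rho\sum_{i=1}^\rho\E_{K\in\Cc_i}f_\phi(A+BKC).
\end{equation}

Call $\omega$ \emph{good} if $|\Cc_i|\ge M$ and $\rank J_i=\tau$ for all
$i$. The events $|\Cc_i|<M$ and $K_i=K_0$ each have probability at most
$\nu M/|\K|\le q^{-\rho}$. If $K_i\ne K_0$, then
$\rank(K_i-K_0)\ge\rho$. As $R_i$ is independent of $(K_0,K_i)$, we then
have $\rank J_i<\tau$ with probability at most $q^{\tau-\rho}$. So
$\omega$ is good except with probability at most $3\rho q^{\tau-\rho}$.

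\medskip\noindent\emph{Step 2: exposing the system.}
Fix a good $\omega$. Take random matrices $A_*\in\F^{n\times n}$,
$B_*\in\F^{n\times m}$, $C\in\F^{p\times n}$ and
$Y_1,\dots,Y_\rho\in\F^{n\times\tau}$. For $0\le i\le\rho$ put
\[
A_i=A_*-\sum_{j>i}Y_jR_jK_0C,\qquad B_i=B_*+\sum_{j>i}Y_jR_j .
\]
Each triple $(A_i,B_i,C)$ is uniformly distributed, and we use
$(A,B,C)=(A_0,B_0,C)$ as our random system. For $K\in\Cc_i$ we have
$R_j(K-K_0)=0$ for $j<i$ and $R_i(K-K_0)=J_i$. Consequently
\begin{equation}\label{trial}
A+BKC=A_i+B_iKC+Y_iJ_iC\qquad(K\in\Cc_i).
\end{equation}

Put $Q_i=Q_{\Cc_i,J_i}(A_i,B_i,C)$. Proposition~\ref{prop:code} gives
$\E D_{\Cc_i}\le4q^{2-\rho/2}$ and $\E Q_i\le14\,\theta q^{-\rho/2}$. By
Markov's inequality,
\begin{equation}\label{goodsystem}
D_{\Cc_i}(A,B,C)\le\eta/8,\qquad Q_i\le(\eta/8)^2\theta
\qquad(1\le i\le\rho)
\end{equation}
holds except with probability at most $10^3\eta^{-2}\rho\,q^{2-\rho/2}$.

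Let $\mathcal B_{i,\phi}$ be the event that $Q_i\le(\eta/8)^2\theta$ and
$|\E_{K\in\Cc_i}h_\phi(A+BKC)|>\eta/8$. Expose first $A_*,B_*,C$, and
then $Y_\rho,Y_{\rho-1},\dots,Y_1$ in this order. The value of $Q_i$ is
known before $Y_i$ is exposed. By \eqref{trial}, the event
$\mathcal B_{i,\phi}$ is decided once $Y_i$ is exposed, and by Markov's
inequality its probability, given all earlier data, is at most $\theta$.
So for fixed $\phi$, any $k$ specified events $\mathcal B_{i,\phi}$
occur together with probability at most $\theta^k$. The probability that
at least $\eta\rho/4$ of them occur for some $\phi$ is therefore at most
\[
q^n\,2^\rho\,\theta^{\eta\rho/4}=2^\rho q^{-2n}\le q^{-n}.
\]
Suppose that this does not happen and that \eqref{goodsystem} holds.
Then for every $\phi$ we have
$\E_{K\in\Cc_i}f_\phi(A+BKC)\ge\kappa-\eta/4$ for at least
$(1-\eta/4)\rho$ indices $i$. Since $f_\phi\ge0$, it follows that
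\begin{equation}\label{sigma}
\sigma_\phi\ge\kappa-\eta/2\qquad\text{for all }\phi\in\M .
\end{equation}

\medskip\noindent\emph{Step 3: averaging over the trials.}
For random $\omega$ and an independent random system, \eqref{sigma}
fails with probability
$\pi\le2\cdot10^3\eta^{-2}\rho\,q^{\tau-\rho/2}$. Hence all systems
outside a fraction $2\pi/\eta$ satisfy \eqref{sigma} with probability at
least $1-\eta/2$ over $\omega$. For these systems \eqref{average} gives
\[
\E_{K\in\K}f_\phi(A+BKC)\ge(1-\eta/2)(\kappa-\eta/2)\ge\kappa-\eta
\qquad\text{for all }\phi\in\M .
\]
If $c$ is large enough in terms of $\eta$, then $2\pi/\eta\le
q^{-\rho/4}$ for every $q\ge2$. The function $f_\phi$ is bounded by
$q^n$ and is supported on cyclic matrices with characteristic polynomial
$\phi$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:full} and~\ref{cor:any}]
Take $\eta=1/8$, so that $\kappa-\eta>0$, and let $c=c(1/8)$.

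For Corollary~\ref{cor:full} put $c_1=4c$ and
$\rho=\lfloor\sqrt\mu\rfloor$. The hypothesis forces $\sqrt\mu>4c$, so
$\rho\ge c$. Both $n/\rho$ and $\rho(m+p)$ are at most $2mp/\sqrt\mu$,
so \eqref{size} holds. If $n\ge\rho$, Theorem~\ref{thm:main} applies. If
$n<\rho$, then $B$ and $C$ have rank $n$ except with probability at most
$2q^{n-\mu}\le q^{-\rho/4}$, and in that case $A+BKC$ runs through all
matrices.

For Corollary~\ref{cor:any} put $k=\log_q|\K|$ and
$\rho=\min\{n,\lfloor\sqrt{k/(m+p)}\rfloor\}$. Then $\rho\to\infty$ and
$n/\rho+\rho(m+p)=o(k)$. So \eqref{size} eventually holds, and the
failure probability is at most $2^{-\rho/4}$, which tends to zero.
\end{proof}

\end{document}
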